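# A Subspace Linesearch for Monotone Inclusions: Finitely Many Fixed Non-Lipschitz Directions Have Additive Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a zero of $A+B$ in a real Hilbert space, where $A$ is maximally monotone and available only through its resolvents, and $B$ is monotone, continuous and everywhere defined. Existing linesearches answer a failed Lipschitz test by shortening the step in all directions. We propose a linesearch that instead adds one vector to a subspace, and shortens the step only when this subspace becomes too large.

Suppose that a solution lies within a known distance $D$ of the starting point. Suppose also that, on the ball of radius $15D$ about this point, $B$ has a known bound, is uniformly continuous, and is the sum of an $L$-Lipschitz map, a map with values in a fixed $k$-dimensional subspace, and a map bounded by $\delta$. Without knowing this decomposition, the method finds a point with residual at most $\varepsilon$ using
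$$O\big(LD/\varepsilon+(k+1)\Lambda^3+\Lambda^5\delta^2/\varepsilon^2\big)$$
evaluations of $B$. Here $\Lambda$ is a logarithm, and it is the only place where the modulus of continuity enters. The number of resolvents is larger by at most a factor $O(\log(1+\Lambda))$. In high dimension, the bound is optimal among deterministic methods up to the logarithms. The method solves auxiliary finite-dimensional convex programs. We also give a variant with closed-form iterations, for which the second term becomes $(k+1)^2\Lambda^5$.

## 1. Introduction

Many problems in optimization, game theory and imaging ask for a zero of $A+B$, where $A$ is maximally monotone with computable resolvents and $B$ is monotone and continuous [2]. When $B$ is $L$-Lipschitz continuous, one can use the forward-backward-forward (FBF) method of Tseng [21] or the forward-reflected-backward (FRB) method of Malitsky and Tam [14]. Anchored methods reach residual $\varepsilon$ in $O(LD/\varepsilon)$ iterations, where $D$ is the initial distance to a solution, and this order is optimal [6, 22]. When $B$ is not Lipschitz continuous, the step-size is found by a linesearch. This was done for FBF in [4, 5, 21], and recently for FRB by Muñoz García and Roldán [15].

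Little of the Lipschitz rate survives in this setting. The rates obtained in [23] for Tseng-type methods deteriorate with the Hölder exponent of $B$. The experiments in [15] on $\ell^p$ total variation likewise become more expensive as $p$ approaches $1$. Yet a modulus of continuity only measures how badly Lipschitz continuity fails. It does not record in how many directions it fails. For linear systems, a few large singular values cost a Krylov method only a few additional iterations. It is natural to ask whether a splitting method can behave in the same way for a nonlinear $B$ and an arbitrary $A$.

In this article, we show that it can, provided that the exceptional directions span a fixed subspace. This subspace, its dimension $k$, and the Lipschitz constant $L$ in the remaining directions may all be unknown. For example, let $B$ be Hölder continuous on bounded sets, with any exponent, and let it be the sum of an $L$-Lipschitz map and a map with $k$-dimensional range. Given $D$ and a bound on $B$, Theorem 4.7 yields residual $\varepsilon$ after
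$$O\big(LD/\varepsilon+(k+1)\log^3(1/\varepsilon)\big)$$
evaluations of $B$ as $\varepsilon\to0$. The constant in the first term is absolute. In particular, that term involves neither $k$ nor the Hölder exponent.

The closest earlier results are of three kinds.

- Cutting-plane methods have logarithmic dependence on the accuracy, but pay for the full dimension [16]. Gladin [10] discovers the relevant directions adaptively in convex minimization.
- Universal extragradient methods treat operators that are Lipschitz up to an additive error [7]. This corresponds to $k=0$.
- A known low-dimensional part can be treated by nesting two solvers [3, 11], which multiplies their costs. The worst-case bounds of [24] for piecewise smooth minimization are also multiplicative in the number of pieces.

To our knowledge, the literature contains no additive bound of the above form for a general $A$ accessed through its resolvents.

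Several ingredients are borrowed. Our test is modeled on that of [15], which adds a second term to the right-hand side of Tseng's test. Differences of operator values are used to change the geometry in Shor's $r$-algorithm [19]. Half-spaces in a primal-dual space come from projective splitting [9, 12]. We select points by a regularized form of the inscribed ellipsoid method [20] and stop with an accuracy certificate [16]. The outer loop is recursive regularization [1, 8, 13]. The new ingredient is the step in Algorithm 4.1, together with Propositions 4.2 and 4.3. It makes Tseng's correction only outside the current subspace, and it learns this subspace from its own failures.

Section 2 contains notation and three lemmas, and Section 3 states the problem. The main theorem is proved in Section 4 and its closed-form variant in Section 5. Section 6 gives the lower bound and two applications, and Section 7 concludes.

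## 2. Preliminaries

Throughout, $\mathcal H$ and $\mathcal G$ are real Hilbert spaces and $\mathcal B(x,r)$ is a closed ball. We write $J_A=(\mathrm{Id}+A)^{-1}$ for the resolvent, $N_X$ for the normal cone, and $P_F$ for the orthogonal projector onto $F$. The operator $a\otimes a$ maps $x$ to $\langle a,x\rangle a$. For a positive definite operator $\Sigma$, we set $\|g\|_\Sigma^2=\langle g,\Sigma g\rangle$. Determinants are taken only of finite-rank perturbations of the identity. The letter $C$ denotes absolute constants.

We use Fischer's inequality: the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. For monotone operator theory we refer to [2].

**Lemma 2.1.** Let $A$ be maximally monotone, let $x,u\in\mathcal H$, and set $s(\tau)=x-J_{\tau A}(x-\tau u)$. Then $\|s(2\tau)\|\le2\|s(\tau)\|$ for every $\tau>0$.

*Proof.* This is standard (compare [5, Lemma 3.2]). Write $s=s(\tau)$ and $s'=s(2\tau)$. Since $s/\tau-u\in A(x-s)$, and similarly for $s'$, monotonicity gives $\langle2s-s',s'-s\rangle\ge0$. Equivalently, $\|s'-\frac32s\|\le\frac12\|s\|$. ∎

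**Lemma 2.2.** Let $F\subset\mathcal G$ be a subspace of finite dimension $p$, and let $\alpha>0$. Suppose that $\|a_i\|\le K$ and $\operatorname{dist}(a_i,F)\le\theta$ for $1\le i\le n$. Then
$$\log\det\Big(\mathrm{Id}+\alpha\sum_{i=1}^na_i\otimes a_i\Big)\le p\log(1+50K^2)+\alpha n\Big(\theta^2+\frac1{50}\Big).$$

*Proof.* Apply Fischer's inequality to $F\oplus F^\perp$. Since $\log(1+t)\le t$, the second block contributes at most $\alpha n\theta^2$. If $p\ge1$, the arithmetic-geometric mean inequality bounds the contribution of the first block by
$$p\log\Big(1+\frac{\alpha nK^2}p\Big)\le p\log(1+50K^2)+p\log\Big(1+\frac{\alpha n}{50p}\Big).$$
The last term is at most $\alpha n/50$. ∎

Let $X\subset\mathcal G$ be a closed ball centered at $\zeta_0$, and let $\sigma>0$. For positive definite $\Sigma$ such that $\Sigma-\mathrm{Id}$ has finite rank, set
$$\Phi(\zeta,\Sigma)=\sigma^{-2}\|\zeta-\zeta_0\|^2+\operatorname{tr}(\Sigma-\mathrm{Id})-\log\det\Sigma\ \ge0 .$$
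Given pairs $(\zeta_i,g_i)_{0\le i<n}$ in $\mathcal G\times\mathcal G$, consider the program
$$\min\big\{\Phi(\zeta,\Sigma)\ :\ \zeta\in X,\ \ \sigma\|g_i\|_\Sigma\le\langle g_i,\zeta_i-\zeta\rangle\ \text{ for }0\le i<n\big\}.\tag{$\mathrm P_n$}$$
The minimizer of $(\mathrm P_0)$ is $(\zeta_0,\mathrm{Id})$.

Let $F$ be the span of the $g_i$. Replacing $(\zeta,\Sigma)$ by $(\zeta_0+P_F(\zeta-\zeta_0),\,P_F\Sigma P_F+P_{F^\perp})$ preserves feasibility. By Fischer's inequality, it does not increase $\Phi$. Thus $(\mathrm P_n)$ reduces to a finite-dimensional program with compact sublevel sets, which is convex in $(\zeta,\Sigma^{1/2})$. In particular, it has a minimizer whenever it is feasible.

The next lemma adapts the volume argument of [20].

**Lemma 2.3.** Suppose that, for each $i<n$, $\zeta_i$ is the first component of a minimizer of $(\mathrm P_i)$. Suppose also that some $\widehat\zeta\in X$ satisfies $\langle g_i,\zeta_i-\widehat\zeta\rangle\ge m_i>0$ for all $i<n$. Set $a_i=\sigma g_i/m_i$. Then $(\mathrm P_n)$ has a minimizer and
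$$\frac n5\le\frac{\|\widehat\zeta-\zeta_0\|^2}{\sigma^2}+\log\det\Big(\mathrm{Id}+\sum_{i<n}a_i\otimes a_i\Big).\tag{2.1}$$

*Proof.* Let $\Phi_i$ be the value of $(\mathrm P_i)$. The operator $\widehat\Sigma=(\mathrm{Id}+\sum a_i\otimes a_i)^{-1}$ satisfies $\widehat\Sigma\preceq\mathrm{Id}$ and $\|a_i\|_{\widehat\Sigma}\le1$. Hence $(\widehat\zeta,\widehat\Sigma)$ is feasible, and $\Phi_n$ is at most the right-hand side of (2.1). It remains to show that $\Phi_{i+1}\ge\Phi_i+1/5$ for $i<n$.

Let $(\zeta_i,\Sigma)$ and $(\zeta',\Sigma')$ minimize $(\mathrm P_i)$ and $(\mathrm P_{i+1})$, respectively. We work in a finite-dimensional subspace containing all the vectors involved and the ranges of $\Sigma-\mathrm{Id}$ and $\Sigma'-\mathrm{Id}$. Write $\Sigma=UU^*$ and $\Sigma'=U\Delta^2U^*$, where $\Delta$ is diagonal and positive, with least entry $\lambda$. Set
$$\bar\zeta=\frac{\zeta_i+\zeta'}2,\qquad e=\frac{\zeta_i-\zeta'}{2\sigma},\qquad G=U\Delta U^*,$$
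$$\Sigma_1=\tfrac14U(\mathrm{Id}+\Delta)^2U^*,\qquad\Sigma_2=G+e\otimes e .$$
For $j<i$ and $t=\langle g_j,\zeta_j-\bar\zeta\rangle/\sigma$, the constraints read
$$\|U^*g_j\|\le t-\langle g_j,e\rangle,\qquad\|\Delta U^*g_j\|\le t+\langle g_j,e\rangle .$$
Adding them gives $\|g_j\|_{\Sigma_1}\le t$. Multiplying them and using the Cauchy–Schwarz inequality gives $\|g_j\|_{\Sigma_2}\le t$. So $(\bar\zeta,\Sigma_q)$ is feasible for $(\mathrm P_i)$ for $q=1,2$.

Both operators satisfy $\Sigma_q\preceq\frac12(\Sigma+\Sigma')+e\otimes e$. The trace of $e\otimes e$ is canceled by the term $-\|e\|^2$ in the parallelogram identity for $\sigma^{-2}\|\bar\zeta-\zeta_0\|^2$. Therefore
$$\Phi_i\le\Phi(\bar\zeta,\Sigma_q)\le\frac{\Phi_i+\Phi_{i+1}}2-\log\frac{\det\Sigma_q}{\det G}.$$
If $\lambda\le1/2$, then $\det\Sigma_1/\det G\ge(1+\lambda)^2/(4\lambda)\ge9/8$. If $\lambda>1/2$, the last constraint of $(\mathrm P_{i+1})$ gives
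$$\lambda\|g_i\|_G^2\le\|g_i\|_{\Sigma'}^2\le4\langle g_i,e\rangle^2\le4\|g_i\|_G^2\|e\|_{G^{-1}}^2 .$$
Since $g_i\ne0$, we get $\det\Sigma_2/\det G=1+\|e\|_{G^{-1}}^2\ge9/8$. In both cases, $\Phi_{i+1}-\Phi_i\ge2\log(9/8)>1/5$. ∎

## 3. Problem Formulation

**Problem 3.1.** Let $A\colon\mathcal H\to2^{\mathcal H}$ be maximally monotone, and let $B\colon\mathcal H\to\mathcal H$ be monotone and continuous. We are given $x_0\in\mathcal H$ and $D,M,\varepsilon>0$ such that $A+B$ has a zero in $\mathcal B(x_0,D)$ and $\|B\|\le M$ on $\Omega=\mathcal B(x_0,15D)$. Using evaluations of $B$ and of the resolvents $J_{\tau A}$, $\tau>0$, the problem is to
$$\text{find } p\in\mathcal H\text{ and }h\in Ap+Bp\text{ such that }\|h\|\le\varepsilon .$$

Under these assumptions, $A+B$ is maximally monotone [2]. Our bounds are expressed through the following notion, which the algorithms never use.

**Definition 3.2.** Let $k\in\mathbb N$ and $L,\delta\ge0$. The operator $B$ is *$(k,L,\delta)$-regular* on a set $S$ if there is a subspace $V$ with $\dim V\le k$ such that, for all $x,y\in S$,
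$$\|P_{V^\perp}(Bx-By)\|\le L\|x-y\|+2\sqrt{L\langle Bx-By,x-y\rangle}+\delta.\tag{3.1}$$

**Example 3.3.** The exceptional directions may lie in the values of $B$ or in its variables.

1. Let $B=B_1+B_2+B_3$ on $S$, where $B_1$ is $L$-Lipschitz, $B_2$ takes values in $V$, and $\|B_3\|\le\delta/2$. Then (3.1) holds. The summands need not be monotone. In particular, $B$ is always $(0,0,2M)$-regular on $\Omega$.

2. Let $B$ be $L$-Lipschitz on every translate of $V^\perp$. Then (3.1) holds on $\mathcal H$ with $\delta=0$. Indeed, let $v=Bx-By$, suppose that $q=\|P_{V^\perp}v\|>0$, and set $w=-tP_{V^\perp}v/q$ for $t>0$. Then
$$0\le\langle B(x+w)-By,\,x+w-y\rangle\le\langle v,x-y\rangle-tq+Lt(\|x-y\|+t).$$
Divide by $t$ and optimize over $t$.

For comparison, the method of [15] sets $v_n=Bx_n-Bx_{n-1}$ and iterates
$$x_{n+1}=J_{\gamma_nA}(x_n-\gamma_nBx_n-\gamma_{n-1}v_n).$$
For a fixed $\theta\in\left]0,1\right[$, the step-size $\gamma_n$ is reduced until
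$$\gamma_n\|v_{n+1}\|\le\theta\big(\|x_{n+1}-x_n\|+\gamma_{n-1}\|v_n\|\big).\tag{3.2}$$
The version that starts each search from $\gamma_{n-1}$ was found in [15] to be the more robust one. A single direction can make it slow.

**Example 3.4.** Let $A=0$ and $B(u,w)=(u,\kappa w)$ on $\mathbb R^2$, with $\kappa\ge6$, and let $x_0=x_{-1}=(1,1)$. For $n=0$, condition (3.2) forces $\gamma_0\le\bar\gamma:=\sqrt2/\kappa\le1/4$. Hence $\gamma_n\le\bar\gamma$ for all $n$. By induction, the first coordinates satisfy $|u_{n+1}-u_n|\le2\bar\gamma$ as long as they remain in $[1/2,3/2]$. Thus $\|Bx_n\|\ge1/2$ for $n\le\kappa/6$. On the other hand, $B$ is $(1,1,0)$-regular, so Theorem 4.7 gives residual $1/4$ after $O(\log^3\kappa)$ evaluations.

**Remark 3.5.** One would like to shorten the step only in the bad directions. This requires the resolvent of $A$ in a modified metric, which is not available. Computing it by an inner loop at every iteration would multiply the cost. We will instead treat the value of $B$ at the solution as a second unknown, whose estimate is used only in the bad directions.

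## 4. Main Results

We first show how to halve the distance to the solution of a strongly monotone problem. Until the end of Proposition 4.5, we work in the following setting.

**(S)** The operator $A$ is maximally monotone and $\mu$-strongly monotone, with $\mu>0$. The operator $B$ is monotone and continuous. The zero $z$ of $A+B$ lies in $\mathcal B(\bar x,R)$, and $\|B\|\le M$ on $\mathcal B(\bar x,15R)$. The data $\bar x$, $R$, $\mu$, $M$ are known.

Set $b=Bz$ and $\mathcal G=\mathcal H\times\mathcal H$, and define
$$\zeta_0=(\bar x,0),\qquad\zeta^*=(z,Rb/M),\qquad X=\mathcal B(\zeta_0,\sqrt2R).$$
Then $\zeta^*\in X$. We also set
$$\eta=\frac{\mu R^2}8,\qquad K=1+\frac{MR}\eta,\qquad\ell=\log(1+50K^2).$$
The method proceeds in rounds indexed by $N\in\{1,2,4,\dots\}$. Round $N$ uses
$$\gamma=\frac2{\mu N},\qquad\rho=\frac R{\sqrt N},\qquad\text{so that}\quad\frac{\rho^2}{4\gamma}=\eta .$$

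**Algorithm 4.1 (One step).** Let $\zeta=(x,R\beta/M)\in\mathcal G$, and let $W\subset\mathcal H$ be a finite-dimensional subspace.

1. Set $P=P_W$, $Q=\mathrm{Id}-P$, $u=QBx+P\beta$, and $s(\tau)=x-J_{\tau A}(x-\tau u)$.
2. If $\|s(\gamma)\|\le10R$, set $\tau=\gamma$. Otherwise, find by bisection $i\in\{1,\dots,\lceil\log_2K\rceil\}$ such that $\tau=2^{-i}\gamma$ satisfies $\|s(\tau)\|\le10R<\|s(2\tau)\|$.
3. Set $s=s(\tau)$, $y=x-s$, $\tilde y=x-Qs$, and $v=B\tilde y-Bx$.
4. If
$$\gamma\|Qv\|\le\tfrac12(\|s\|+\rho),\tag{4.1}$$
*accept* the step and return $y$ together with
$$g=\Big(\frac s\tau-u+B\tilde y,\ \frac MRPs\Big),\qquad m=\eta+\frac{\|s\|^2}{4\tau}.$$
Otherwise, *reject* the step and replace $W$ by $W+\mathbb Rv$.

When $W=\{0\}$ and $\tau=\gamma$, the first component of $\zeta-\gamma g$ is Tseng's iterate. Item 2 serves only to keep the evaluations of $B$ in a bounded set.

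**Proposition 4.2.** In the setting (S), suppose that $\|\zeta-\zeta^*\|\le4R$. Then the following hold.

1. Algorithm 4.1 is well defined. It evaluates $B$ at two points of $\mathcal B(\bar x,15R)$ and uses at most $C\log\ell$ resolvents.
2. If the step is accepted, then
$$\langle g,\zeta-\zeta^*\rangle\ge\mu\|y-z\|^2+m-2\eta\tag{4.2}$$
and
$$\operatorname{dist}(g,W\times W)\le\frac{5m}\rho,\qquad\|g\|\le\frac{25Km}\rho.\tag{4.3}$$

*Proof.* 1. We have $\|x-z\|\le4R$ and $\|\beta-b\|\le4M$. Hence $\|x-\bar x\|\le5R$ and
$$\|u-b\|=\|Q(Bx-b)+P(\beta-b)\|\le5M .$$
Since $z=J_{\tau A}(z-\tau b)$, nonexpansiveness gives $\|s(\tau)\|\le8R+5\tau M$. This is less than $10R$ when $\tau\le\gamma/K$, because $\gamma/K\le R/(4M)$. The bisection therefore starts with one exponent that violates the bound $10R$ and one that satisfies it. It ends with two consecutive such exponents after at most $C\log\ell$ resolvents. Finally, $\|\tilde y-\bar x\|\le15R$.

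2. Set $a=s/\tau-u$, so that $a\in Ay$. Since $-b\in Az$ and $B$ is monotone,
$$\begin{aligned}\mu\|y-z\|^2&\le\langle a+b,y-z\rangle+\langle B\tilde y-b,\tilde y-z\rangle\\
&=\langle a+B\tilde y,x-z\rangle-\langle a,s\rangle-\langle b,Ps\rangle-\langle B\tilde y,Qs\rangle\\
&=\langle a+B\tilde y,x-z\rangle+\langle\beta-b,Ps\rangle-\frac{\|s\|^2}\tau-\langle Qv,s\rangle .\end{aligned}$$
The first two terms in the last line add up to $\langle g,\zeta-\zeta^*\rangle$. By (4.1), Young's inequality and $\tau\le\gamma$,
$$|\langle Qv,s\rangle|\le\frac{3\|s\|^2+\rho^2}{4\gamma}\le\frac{3\|s\|^2}{4\tau}+\eta .$$
This proves (4.2).

Next we check that $\|s\|/\tau\le2m/\rho$. If $\tau=\gamma$, this follows from $m=(\rho^2+\|s\|^2)/(4\gamma)$. If $\tau<\gamma$, Lemma 2.1 gives $\|s\|>5R\ge2\rho$, and it follows from $m\ge\|s\|^2/(4\tau)$. Consequently,
$$\operatorname{dist}(g,W\times W)=\Big\|\frac{Qs}\tau+Qv\Big\|\le\frac{3\|s\|}{2\tau}+\frac\rho{2\gamma}\le\frac{3m+2\eta}\rho\le\frac{5m}\rho .$$
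Moreover, $\|B\tilde y-u\|\le7M$ and $\|(M/R)Ps\|\le10M$, so $\|g\|\le2m/\rho+17M$. Since $M\rho/m\le MR/\eta$, this proves (4.3). ∎

By (4.2), an accepted step cuts off $\zeta$ with margin $m$, unless $y$ is already close to $z$. By (4.3), this margin controls $g$ outside $W\times W$, with no dependence on $M$. The next proposition shows that $W$ stays small, although it need never contain $V$.

**Proposition 4.3.** In the setting (S), let $B$ be $(k,L,\delta)$-regular on $\mathcal B(\bar x,15R)$, and suppose that
$$N\ge\max\Big\{\frac{256L}\mu,\ \frac{400\,\delta^2}{\mu^2R^2}\Big\}.\tag{4.4}$$
Starting from $W=\{0\}$, apply Algorithm 4.1 successively at any points of $\mathcal B(\zeta^*,4R)$. Then at most $3k\ell$ steps are rejected.

*Proof.* Consider a rejected step and set $q=\|Qv\|=\operatorname{dist}(v,W)$. The failure of (4.1) gives $\|s\|<2\gamma q$ and $\rho<2\gamma q$. Since $\tilde y-x=-Qs$, we have $\langle v,\tilde y-x\rangle\le2\gamma q^2$. By (3.1) and (4.4),
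$$\|P_{V^\perp}v\|\le q\Big(2\gamma L+2\sqrt{2\gamma L}+\frac{2\gamma\delta}\rho\Big)\le q\Big(\frac1{64}+\frac14+\frac15\Big)\le\frac q2 .$$
In addition, $\|v\|/q\le4\gamma M/\rho\le K$.

Let $a_1,\dots,a_n$ be the vectors $v/q$ of the first $n$ rejected steps. Each is at distance $1$ from the span of its predecessors. Hence the eigenvalues $\lambda_i$ of their Gram matrix have product $1$, and
$$\det\Big(\mathrm{Id}+\sum a_i\otimes a_i\Big)=\prod(1+\lambda_i)\ge\prod2\sqrt{\lambda_i}=2^n .$$
Lemma 2.2 with $F=V$ gives $n\log2\le k\ell+0.27n$. Thus $n\le3k\ell$. ∎

**Algorithm 4.4 (Halving).** For $N=1,2,4,\dots$, perform the following round, starting with $W=\{0\}$ and $n=0$.

1. Apply Algorithm 4.1 at $\zeta_n$ until a step is accepted, and call its output $(y_n,g_n,m_n)$. As soon as $\dim W>N/\ell$, abandon the round.
2. If there are weights $w_0,\dots,w_n\ge0$ with sum $1$ such that
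$$\max_{\zeta\in X}\sum_{i=0}^nw_i\big(\langle g_i,\zeta_i-\zeta\rangle-m_i\big)\le0,\tag{4.5}$$
stop and return $\sum_iw_iy_i$.
3. Otherwise, let $\zeta_{n+1}$ be the first component of a minimizer of $(\mathrm P_{n+1})$ with $\sigma=\rho/25$. Increase $n$ by one and go to item 1.

Items 2 and 3 are finite-dimensional convex programs that call neither $A$ nor $B$. We assume that they are solved exactly.

**Proposition 4.5.** In the setting (S), let $B$ be $(k,L,\delta)$-regular on $\mathcal B(\bar x,15R)$. Then Algorithm 4.4 returns a point within distance $R/2$ of $z$. The number of calls to Algorithm 4.1 is at most
$$C\Big(1+\frac L\mu+\frac{\delta^2}{\mu^2R^2}+k\ell^2\Big).\tag{4.6}$$

*Proof.* Every $\zeta_n$ lies in $X\subset\mathcal B(\zeta^*,4R)$, so Proposition 4.2 applies. If (4.5) holds, take $\zeta=\zeta^*$ and use (4.2). This gives
$$\mu\sum_iw_i\|y_i-z\|^2\le2\eta=\mu R^2/4 ,$$
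so the output is within $R/2$ of $z$.

Suppose that the test (4.5) fails after $n$ accepted steps of round $N$. By the minimax theorem, some $\widehat\zeta\in X$ satisfies $\langle g_i,\zeta_i-\widehat\zeta\rangle\ge m_i$ for all $i<n$. Lemma 2.3 then shows that item 3 is well defined.

The subspace $W$ only grows during a round. Hence, by (4.3), the vectors $a_i=\sigma g_i/m_i$ satisfy $\|a_i\|\le K$ and $\operatorname{dist}(a_i,W\times W)\le1/5$ for the current $W$. Lemmas 2.2 and 2.3 give
$$\frac n5\le1250N+2\ell\dim W+n\Big(\frac1{25}+\frac1{50}\Big).$$
Since $\ell\dim W\le N$, we obtain $n\le8943N$. Each rejection increases $\dim W$ by one, so there are at most $N/\ell+1$ rejections. Thus round $N$ makes at most $CN$ calls to Algorithm 4.1.

By Proposition 4.3, a round is not abandoned if (4.4) holds and $N\ge3k\ell^2$. Summing over the rounds proves (4.6). ∎

We now return to Problem 3.1, where $A$ need not be strongly monotone.

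**Algorithm 4.6.** In the context of Problem 3.1, set $A_0=A$ and $r_j=2^{-j}D$. For $j=1,2,\dots$, do the following.

1. Set $\mu_j=\varepsilon/(20j^2r_{j-1})$ and $A_j=A_{j-1}+\mu_j(\mathrm{Id}-x_{j-1})$.
2. Let $x_j$ be the output of Algorithm 4.4 for $A_j$ and $B$, with $(\bar x,R,\mu)=(x_{j-1},r_{j-1},\mu_j)$.
3. Set $t=6r_j/\varepsilon$ and $p=J_{tA}(x_j-tBx_j)$. If $\|p-x_j\|\le4r_j$, compute $h=(x_j-p)/t+Bp-Bx_j$. If moreover $\|h\|\le\varepsilon$, stop and return $(p,h)$.

The operator $A_j$ has the form $A+\nu\,\mathrm{Id}-c$ with $\nu>0$. Hence
$$J_{\tau A_j}x=J_{\frac\tau{1+\tau\nu}A}\Big(\frac{x+\tau c}{1+\tau\nu}\Big),$$
so a resolvent of $A_j$ costs one resolvent of $A$.

**Theorem 4.7.** In the context of Problem 3.1, the following hold.

1. Algorithm 4.6 stops after finitely many operations and returns $p$ and $h\in Ap+Bp$ with $\|h\|\le\varepsilon$. It evaluates $B$ only in $\Omega$.
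2. Let $B$ be $(k,L,\delta)$-regular on $\Omega$. Let $d\in\left]0,D\right]$ be such that $\|Bx-By\|\le\varepsilon/6$ whenever $x,y\in\Omega$ and $\|x-y\|\le d$. Set
$$\Lambda=\log\Big(2+\frac M\varepsilon+\frac Dd\Big).$$
Then the number of evaluations of $B$ is at most
$$C\Big(\frac{LD}\varepsilon+(k+1)\Lambda^3+\Lambda^5\frac{\delta^2}{\varepsilon^2}\Big).\tag{4.7}$$
The number of resolvents of $A$ is at most $C\log(1+\Lambda)$ times (4.7).

The algorithm uses none of $V$, $k$, $L$, $\delta$, $d$. Hence (4.7) holds for all admissible choices at once.

*Proof.* 1. Let $z_0\in\mathcal B(x_0,D)$ be a zero of $A+B$. For $j\ge1$, let $z_j$ be the unique zero of $A_j+B$. We show by induction that $\|x_j-z_j\|\le r_j$. This holds for $j=0$. Assume that it holds for all indices less than $j$.

We have $\mu_j(x_{j-1}-z_j)\in(A_{j-1}+B)z_j$. Monotonicity gives $\langle x_{j-1}-z_j,z_j-z_{j-1}\rangle\ge0$, and therefore
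$$\|x_{j-1}-z_j\|^2+\|z_j-z_{j-1}\|^2\le r_{j-1}^2.\tag{4.8}$$
The same estimate holds at the earlier indices. Hence, for $1\le i\le j$,
$$\|z_j-x_{i-1}\|\le r_{i-1}+r_i+\dots+r_{j-1}\le2r_{i-1}.\tag{4.9}$$
The ball $\mathcal B(x_{j-1},15r_{j-1})$ equals $\Omega$ if $j=1$. If $j\ge2$, it lies in $\mathcal B(x_0,2D+16r_{j-1})\subset\Omega$, by (4.9) at index $j-1$. Thus (S) holds at stage $j$. Since $B$ is $(0,0,2M)$-regular on $\Omega$, Proposition 4.5 shows that the stage ends and that $\|x_j-z_j\|\le r_j$. This completes the induction. Note also that $\mathcal B(x_j,4r_j)\subset\Omega$.

The vector $e_j=-\sum_{i\le j}\mu_i(z_j-x_{i-1})$ belongs to $(A+B)z_j$. By (4.9),
$$\|e_j\|\le\sum_{i\ge1}\frac\varepsilon{10i^2}\le\frac\varepsilon6 .$$
Suppose that
$$\|Bx-Bx_j\|\le\varepsilon/6\quad\text{for all }x\in\mathcal B(x_j,4r_j).\tag{4.10}$$
Since $z_j=J_{tA}(z_j-tBz_j+te_j)$, we get $\|p-z_j\|\le r_j+t\varepsilon/3=3r_j$. Hence $\|p-x_j\|\le4r_j$ and $\|h\|\le5\varepsilon/6$, so the algorithm stops at stage $j$.

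If the algorithm never stopped, $(x_j)$ would converge strongly by (4.8). Continuity of $B$ at the limit would then give (4.10) for large $j$, a contradiction. Finally, $h\in Ap+Bp$ by the definition of the resolvent.

2. Condition (4.10) holds once $4r_j\le d$. So there are at most $\lceil\log_2(4D/d)\rceil\le C\Lambda$ stages. At stage $j$ we have $K=1+160j^2M/\varepsilon$, and hence $\ell\le C\Lambda$. By (4.6), this stage makes at most
$$C\Big(1+j^22^{-j}\frac{LD}\varepsilon+j^4\frac{\delta^2}{\varepsilon^2}+k\Lambda^2\Big)$$
calls to Algorithm 4.1. Item 3 adds at most two evaluations of $B$ and one resolvent. Summing over $j$ and using Proposition 4.2(1) proves both bounds. ∎

## 5. Closed-Form Iterations

The convex programs in Algorithm 4.4 can be replaced by rank-one updates, at the price of a larger additive term. The following scheme combines forward steps with small space dilations, in the spirit of [18].

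**Algorithm 5.1.** In the setting (S), for $N=1,2,4,\dots$, perform the following round. Start with $W=\{0\}$, $\zeta=\zeta_0$ and $H=\mathrm{Id}$ on $\mathcal G$, and set $\alpha=1/\sqrt N$.

1. Apply Algorithm 4.1 at $\zeta$ until a step is accepted, with output $(y,g,m)$. As soon as $\dim W>\sqrt N/(20\ell)$, abandon the round.
2. If $\|g\|_H\le50m/\rho$, make a *forward step*:
$$\lambda=\frac{\rho^2}{2500m},\qquad\zeta\leftarrow\zeta-\lambda Hg .$$
Otherwise, set $a=g/\|g\|_H$ and make a *dilation*, updating $H$ first:
$$H\leftarrow H-\frac\alpha{1+\alpha}Ha\otimes Ha,\qquad\zeta\leftarrow\zeta-2\rho Ha .$$
3. If $7500N$ forward steps have been made in this round, stop and return $\sum\lambda y/\sum\lambda$, the sums running over these steps. Otherwise, go to item 1.

**Proposition 5.2.** Proposition 4.5 holds for Algorithm 5.1, with $k\ell^2$ replaced by $k^2\ell^4$ in (4.6).

*Proof.* Fix a round and set $\Gamma=\|\zeta-\zeta^*\|^2_{H^{-1}}$. Initially, $\Gamma\le2R^2$. A dilation adds $\alpha\,a\otimes a$ to $H^{-1}$, so $H\preceq\mathrm{Id}$ throughout. We prove by induction that $\Gamma\le12R^2$. Assume this before the current update and before all earlier ones. Then Proposition 4.2 applies to all the steps made so far.

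Let $n$ be the number of dilations up to and including the current update. Each multiplies $\det H^{-1}$ by $1+\alpha\ge2^\alpha$. By (4.3), the corresponding vectors satisfy $\|a\|\le K$ and $\operatorname{dist}(a,W\times W)\le1/10$. Lemma 2.2 gives
$$\alpha n\log2\le2\ell\dim W+0.03\,\alpha n .$$
Since $2\ell\dim W\le\sqrt N/10$, we obtain $n\le N/5$.

At a dilation, set $\xi=\langle a,\zeta-\zeta^*\rangle$. By (4.2) and $\eta\le m$, we have $\xi\ge-\rho/50$. By the Cauchy–Schwarz inequality, $\xi\le\sqrt\Gamma\le4R$. Since $\rho=\alpha R$, the new value $\Gamma^+$ satisfies
$$\Gamma^+\le\Gamma+\alpha\xi(\xi-4R)+4\rho^2\le\Gamma+5\rho^2 .$$
Thus the dilations increase $\Gamma$ by at most $R^2$ in total.

At a forward step, $\lambda^2\|g\|_H^2\le\rho^2/2500=\lambda m$. Hence (4.2) gives
$$\Gamma^+\le\Gamma-\frac{\rho^2}{2500}-2\lambda\big(\mu\|y-z\|^2-2\eta\big).\tag{5.1}$$
In particular, $\Gamma^+\le\Gamma+3\rho^2/2500$. So the forward steps increase $\Gamma$ by at most $9R^2$ in total, which completes the induction.

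If the round is completed, we sum (5.1) and include the dilations. This gives
$$0\le2R^2+R^2-3R^2-2\sum\lambda\big(\mu\|y-z\|^2-2\eta\big),$$
so the output is within $R/2$ of $z$. Every round makes at most $CN$ calls to Algorithm 4.1. By Proposition 4.3, a round is not abandoned if (4.4) holds and $N\ge3600k^2\ell^4$. Summing over the rounds finishes the proof. ∎

**Theorem 5.3.** If Algorithm 5.1 replaces Algorithm 4.4 in Algorithm 4.6, then Theorem 4.7 holds with $(k+1)\Lambda^3$ replaced by $(k+1)^2\Lambda^5$.

*Proof.* Use Proposition 5.2 instead of Proposition 4.5 in the proof of Theorem 4.7. ∎

## 6. Optimality and Applications

### 6.1. A lower bound

Each term of (4.7) is necessary, up to the logarithms, already for $A=0$. The individual bounds are of a classical type [17, 22], and one construction gives all three.

**Theorem 6.1.** Let $k\in\mathbb N$, $L,\delta\ge0$ and $D,\varepsilon>0$. Suppose that
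$$n=\Big\lfloor\max\Big\{\frac{LD}{8\varepsilon},\ k,\ \frac{\delta^2}{16\varepsilon^2}\Big\}\Big\rfloor\ge1$$
and that $\dim\mathcal H\ge2n$. Consider a deterministic method that evaluates $B$ at most $n-1$ times and then outputs a point $p$. There is an instance of Problem 3.1, with $A=0$, $x_0=0$ and $M=2\varepsilon\sqrt n$, such that $B$ is $(k,L,\delta)$-regular on $\mathcal H$ and $\|Bp\|>\varepsilon$. For this instance one can take $\Lambda\le\log(52n)$.

*Proof.* Let $Y=\{q\in\mathbb R_+^n:\sum_iq_i\le1\}$ and $(Sq)_i=q_1+\dots+q_i$. Then $\langle Sq,q\rangle\ge\frac12\|q\|^2$ on $\mathbb R^n$. Hence, for each $x\in\mathbb R^n$, there is a unique $q=G(x)\in Y$ with
$$x+2\mathbf 1-Sq\in N_Y(q).$$
The map $G$ is monotone and $2$-Lipschitz, $\|G\|\le1$, and $G(-2\mathbf 1)=0$. The inclusion means that there is $t\ge0$ such that $x_i+2-(Sq)_i\le t$ for all $i$, with equality when $q_i>0$, and $t=0$ when $\sum q_i<1$.

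Suppose that $j\le n$ and $x_i=0$ for all $i\ge j$. Then $t\ge2-(Sq)_j\ge1$. Hence $\sum q_i=1$ and $\|q\|\ge1/\sqrt n$. Moreover, $q_i=0$ for $i>j$, since otherwise $t=2-(Sq)_i<2-(Sq)_j\le t$.

For an isometry $U\colon\mathbb R^n\to\mathcal H$ with columns $u_1,\dots,u_n$, define
$$Bx=2\varepsilon\sqrt n\;U\,G\big(2\sqrt n\,U^*x/D\big).$$
This operator is monotone, bounded by $M$, and $(8\varepsilon n/D)$-Lipschitz. It has a zero of norm $D$. It is regular for each of the triples
$$(0,8\varepsilon n/D,0),\qquad(n,0,0),\qquad(0,0,4\varepsilon\sqrt n).$$
By the choice of $n$, it is therefore $(k,L,\delta)$-regular. Taking $d=D/(48n)$ gives $\Lambda\le\log(52n)$.

We may assume that the method makes exactly $n-1$ queries, and we regard $p$ as query number $n$. After query $j$ is chosen, select a unit vector $u_j$ orthogonal to the first $j$ queries and to $u_1,\dots,u_{j-1}$. Query $j$ is then orthogonal to every $u_i$ with $i\ge j$. By the preceding property of $G$, the answer depends only on $u_1,\dots,u_j$, so the construction is consistent. Each answer has norm at least $2\varepsilon$. In particular, $\|Bp\|\ge2\varepsilon$. ∎

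### 6.2. Compact perturbations

The non-Lipschitz part need not have finite rank.

**Corollary 6.2.** In the context of Problem 3.1, let $B=B_1+B_2$ be Hölder continuous on $\Omega$, where $B_1$ is $L$-Lipschitz. Let $s>0$. Suppose that, for each $k\ge1$, the set $B_2(\Omega)$ lies within distance $O(k^{-s})$ of a subspace of dimension at most $k$. Then, as $\varepsilon\to0$, Algorithm 4.6 evaluates $B$ at most
$$C\,\frac{LD}\varepsilon+O\big(\varepsilon^{-2/(1+2s)}\log^5(1/\varepsilon)\big)$$
times. If $s>1/2$, the second term is $o(1/\varepsilon)$, whatever the Hölder exponent.

*Proof.* Hölder continuity gives $\Lambda=O(\log(1/\varepsilon))$. Apply (4.7) with $k=\lceil\varepsilon^{-2/(1+2s)}\rceil$ and $\delta=O(k^{-s})$. ∎

### 6.3. Strongly monotone problems and $\ell^p$ total variation

Under strong monotonicity, only regularity near the solution matters asymptotically, and no modulus of continuity is needed.

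**Corollary 6.3.** In the context of Problem 3.1, let $A$ be $\mu$-strongly monotone for a known $\mu>0$. Let $B$ be $(k,L,0)$-regular on a neighborhood of the solution $z$. For $0<\xi\le D/2$, repeated use of Algorithm 4.4 finds a point within distance $\xi$ of $z$ after at most
$$C_0+C\Big(1+\frac L\mu+k\log^2\Big(2+\frac M{\mu\xi}\Big)\Big)\log\frac D\xi$$
evaluations of $B$. The constant $C_0$ depends on the instance but not on $\xi$.

*Proof.* At stage $j$, apply Algorithm 4.4 to $A$ and $B$ with $(\bar x,R)=(x_{j-1},r_{j-1})$, and call the output $x_j$. The ball in (S) lies in $\Omega\cap\mathcal B(z,16r_{j-1})$. It is therefore contained in the given neighborhood at all but finitely many stages. These stages have a finite total cost $C_0$. Apply (4.6) to the others, up to $j=\lceil\log_2(D/\xi)\rceil$. ∎

**Example 6.4.** Consider the denoising case of the imaging model in [15]:
$$\min_{x\in[0,255]^n}\ \frac12\|x-f\|^2+\frac\lambda p\|\nabla x\|_p^p,\qquad1<p<2,\quad\lambda>0 .$$
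Take $A=N_{[0,255]^n}+\mathrm{Id}-f$, whose resolvents are computed by a projection onto the box. Take
$$Bx=\lambda\sum_i\operatorname{sgn}\big((\nabla x)_i\big)\,|(\nabla x)_i|^{p-1}\,\nabla^*e_i ,$$
where the $e_i$ are the coordinate vectors. Fix $t>0$, and let $k$ be the number of indices with $|(\nabla z)_i|\le t$. The corresponding terms take values in a subspace of dimension at most $k$. Near $z$, the sum of the other terms is Lipschitz with constant $L=\lambda t^{p-2}\|\nabla\|^2$. Hence Corollary 6.3 applies with $\mu=1$ for every $t$, although the method is not told which differences are small.

## 7. Conclusion

We studied the cost of finding a zero of $A+B$ when $B$ fails to be Lipschitz continuous only along a fixed, unknown, finite-dimensional subspace. Given bounds on $B$ and on the distance to a solution, and assuming uniform continuity on a ball, the number of evaluations of $B$ is the optimal Lipschitz one plus an additive term. This term is linear in the dimension of the subspace and depends on the modulus of continuity only through logarithms. The result holds for every maximally monotone $A$ and uses only its ordinary resolvents.

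Unlike FRB, our methods may evaluate $B$ outside the domain of $A$, and they store more than a fixed number of vectors. The constants have not been optimized, and we have not tested the methods numerically. It remains open to determine the exact powers of $\Lambda$ and to obtain linear dependence on $k$ with closed-form iterations.
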